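# Finitely Many Snapshots Determine a Population-Level Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the potential of a gradient diffusion is determined by the population distribution at finitely many times. Known multivariate guarantees need a continuum of observation times or restrict the candidates to a countable list. We remove both requirements. On a bounded domain with reflecting boundary, for every potential and every initial distribution, any sufficiently large finite set of times in a given window identifies the potential among all Lipschitz potentials. The times need not be random, and the competing potentials obey no a priori bound. On convex domains the number of snapshots is bounded explicitly, with no dependence on dimension. We also treat strongly confining potentials on $\mathbb R^d$, give conditions under which two snapshots suffice, prove Lipschitz stability, and recover an unknown diffusion constant.

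## 1. Motivation

Many experiments observe a changing population without following its members. Single-cell RNA-seq destroys each cell that it measures, so a differentiation study yields a few distributions of gene expression and no trajectories. Hashimoto, Gifford and Jaakkola (2016), henceforth HGJ, modeled such data as a noisy descent on a potential $\Psi$ and asked when $\Psi$ can be recovered.

Their main uniqueness result (HGJ, Theorem 3) identifies $\Psi$ on a compact domain with reflecting boundary. It uses an exact time derivative or time integral of the density, which a finite set of snapshots does not supply. For finitely many snapshots they gave a one-dimensional result and left the multivariate problem open.

We prove that finitely many snapshots always suffice in the reflecting setting. For example, take a convex domain of diameter $D$, diffusion constant $\sigma$, and a $C^2$ potential with $|\nabla\Psi|\le G$. Then **any** $n+1$ distinct times in $[a,2a]$ identify $\Psi$ among **all** Lipschitz potentials once
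$$n\ \ge\ \frac{3}{\sigma^2}\Big(\frac{D^2}{a}+2GD\Big).$$

The paper makes three contributions.

- We prove identifiability from finitely many times, under a condition that involves only the true process (Theorem 1).
- We bound the number of snapshots independently of dimension (Theorem 2), and show that two suffice if they are close or if the second is late (Corollary 1, Theorem 3).
- We prove stability uniformly over all candidates (Theorem 4), and identify the diffusion constant together with the potential (Theorem 5).

Our count depends on the true process. We do not settle the stronger conjecture of HGJ that three snapshots at arbitrary times always suffice.

## 2. Prior work

### 2.1. Identifiability from marginals

With continuous observation, Lavenant et al. (2024) identify time-dependent gradient drifts. Yu & Li (2026) identify a general drift and diffusion matrix for a comeager set of initial densities.

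The closest work is Guan et al. (2026). They identify $\Psi$ and $\sigma$ jointly from continuous nonstationary observation. They also show that three snapshots at random times almost surely select the truth from a countable set of candidates, extending the finite-set result in HGJ (Corollary 1). That argument discards one null set of times per candidate, so it cannot cover an uncountable class. Our results have no exceptional times and cover whole function classes. For non-gradient drifts, rotations can make arbitrarily many equally spaced snapshots coincide (Nguyen & Malysheva, 2026).

### 2.2. Inverse problems

Recovering a parabolic coefficient from final-time data is classical (Rundell, 1987; Isakov, 1991). Results include generic well-posedness (Choulli & Yamamoto, 1996) and large-time uniqueness for a conductivity under spectral assumptions (Triki, 2020). Alberti & Santacesaria (2022) pass from infinitely to finitely many measurements when the unknown lies in a compact subset of a finite-dimensional space. We need no such restriction.

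### 2.3. Borrowed tools

Testing against a function of the difference of two potentials is the mechanism of HGJ's Theorem 3. Applying Duhamel's formula mode by mode is standard for inverse source problems. Dividing out zeros by Blaschke factors comes from the classical proof of the Müntz–Szász theorem (Rudin, 1987, Chapters 15 and 17). The kernel bounds in Section 4.3 use Wang's dimension-free Harnack method and coupling by change of measure (Wang, 1997; Arnaudon et al., 2006).

The new step is to work in the Hilbert space of the *wrong* potential. There, each snapshot forces a zero in every spectral component of the residual. Moreover, the upper and lower bounds on that residual depend on the wrong potential through the same factor, which cancels.

## 3. Population-level diffusions and their marginals

Let $\Omega$ be a bounded connected Lipschitz domain in $\mathbb R^d$, or $\mathbb R^d$ itself. A **potential** is a locally Lipschitz function on $\overline\Omega$. The process
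$$dX=-\nabla\Psi(X)\,dt+\sqrt{2\sigma^2}\,dW,\qquad \sigma>0,$$
is reflected at $\partial\Omega$ and starts from an arbitrary probability law $\rho(0)$. Its marginal $\rho(t)$ is the **snapshot** at time $t$.

Write $\|\cdot\|_w$ for the norm of $L^2(w)$. For $w\propto e^{-\Psi/\sigma^2}$, let $A_w\ge0$ be the self-adjoint operator on $L^2(w)$ with quadratic form $\|\nabla f\|_w^2$ and form domain $H^1(w)$. The weak Fokker–Planck equation says that $\rho(t)/w$ evolves by the semigroup $e^{-t\sigma^2A_w}$. We use this definition for every potential.

**Assumption 1.** *The true process has a stationary probability density $\pi\propto e^{-\Psi/\sigma^2}$, and its transition density $p_t(x,y)$ with respect to $\pi$ is bounded for every $t>0$.*

This always holds on bounded $\Omega$, by the Sobolev inequality (Davies, 1989, §2.4). On $\mathbb R^d$ it holds, for example, if $\Psi\in C^2$ has Hessian bounded below and $x\cdot\nabla\Psi\ge c|x|^{2+\epsilon}-C$ for some $c,\epsilon>0$ (Röckner & Wang, 2003). This includes quartic double wells.

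Under Assumption 1 there is an orthonormal eigenfunction expansion
$$p_t(x,y)=1+\sum_{k\ge1}e^{-\mu_kt}e_k(x)e_k(y),\qquad 0<\mu_1\le\mu_2\le\cdots,$$
with $\sum_k e^{-\mu_kt}\|e_k\|_\infty^2<\infty$ for $t>0$ (Davies, 1989, §2.1). The $e_k$ are continuous on $\overline\Omega$, and $p_t>0$ on $\Omega\times\Omega$ (Moser, 1964; Nittka, 2011).

The **relative density** $h(t)=\rho(t)/\pi$ satisfies
$$\int\partial_th\,\varphi\,d\pi=-\sigma^2\int\nabla h\cdot\nabla\varphi\,d\pi,\qquad t>0,\ \varphi\in H^1(\pi).\tag{1}$$

**Lemma 1** (Bounds on the relative density). *The function $h$ extends holomorphically to $\operatorname{Re}z>0$, with values in the bounded continuous functions. For $\tau,t>0$,*
$$M(\tau):=\sup_{\operatorname{Re}z>\tau}\|h(z)\|_\infty\le\sup_xp_\tau(x,x),\qquad m(t):=\inf_xh(t,x)\ge\inf_{x,y}p_t(x,y)>0.$$
*The function $m$ is nondecreasing. On $\operatorname{Re}z>\tau$, both $\|h(z)-1\|_\infty$ and $\|\partial_zh(z)\|_\infty$ are $O(e^{-\mu_1\operatorname{Re}z})$.*

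*Proof.* Put $h(z,x)=\int p_z(x,y)\,\rho(0,dy)$, using the expansion. Cauchy–Schwarz in $k$ gives the bounds on $h$ and $h-1$. Cauchy's estimate on a larger half-plane gives the bound on $\partial_zh$. Markov operators do not decrease infima, so $m$ is nondecreasing.

Choose a compact $K\subset\Omega$ with $\pi(K^c)\sup p_{t/3}\le1/2$. The Chapman–Kolmogorov equation and symmetry give $p_t\ge\frac14\min_{K\times K}p_{t/3}>0$. □

A **candidate** is a potential $\Phi$ with a diffusion constant $\tilde\sigma>0$. It **matches** at $t_0<\dots<t_n$ if its diffusion, started from $\rho(t_0)$ at time $t_0$, has marginal $\rho(t_j)$ at every $t_j$. It is **admissible** if
$$\int e^{\Phi/\tilde\sigma^2-\Psi/\sigma^2}\,d\pi<\infty.$$

On bounded $\Omega$, every candidate is admissible. On $\mathbb R^d$, so is every candidate that satisfies Assumption 1 itself and matches at two times. Indeed, $m(t_1)\pi\le\rho(t_1)\le Ce^{-\Phi/\tilde\sigma^2}$ then makes the integrand bounded.

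**Definition 1** (Identifying times). *Times $t_0<\dots<t_n$, with $n\ge1$, identify $\Psi$ if every admissible candidate $(\Phi,\sigma)$ that matches at these times has $\Phi-\Psi$ constant.*

## 4. Recoverability from finitely many snapshots

For $\tau<t_0<\dots<t_n$ and $t>\tau$, define
$$B(t)=\prod_{j=1}^n\ \max_{s\in\{t_{j-1},t_j\}}\frac{|s-t|}{s+t-2\tau}.$$
Every factor is less than one, and $B$ involves only times.

**Theorem 1** (Finite-snapshot identifiability). *The times $0<t_0<\dots<t_n$ identify $\Psi$ if, for some $\tau\in(0,t_0)$ and $t>\tau$,*
$$B(t)\,M(\tau)<m(t).\tag{2}$$

Section 4.1 measures how badly the true marginals violate a candidate's equation. Section 4.2 shows that matching snapshots force this residual to vanish. Sections 4.3 and 4.4 count the snapshots needed.

### 4.1. The residual of a candidate

Fix an admissible candidate. We allow $\tilde\sigma\ne\sigma$ for use in Section 5. Put
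$$\psi=\frac{\Phi}{\tilde\sigma^2}-\frac{\Psi}{\sigma^2}+c,\qquad \nu=e^{\psi}\pi,\qquad\tilde\pi=e^{-\psi}\pi,\qquad I=\|\nabla\psi\|_\nu^2,\qquad\gamma=1-\frac{\tilde\sigma^2}{\sigma^2},$$
where $c$ makes $\nu$ a probability measure. Then $\tilde\pi$ is an unnormalized Gibbs weight for the candidate, and
$$\|ge^\psi\|_{\tilde\pi}=\|g\|_\nu,\qquad\int|fg|\,d\pi\le\|f\|_\nu\|g\|_{\tilde\pi}.\tag{3}$$
In particular, $u(t):=\rho(t)/\tilde\pi=h(t)e^\psi$ is a smooth curve in $L^2(\tilde\pi)$ for $t>0$. Define the **residual**
$$R_z(\varphi)=\tilde\sigma^2\int h(z)\nabla\psi\cdot\nabla\varphi\,d\pi+\gamma\int\partial_zh(z)\,\varphi\,d\pi.$$

**Lemma 2** (Residual equation). *Suppose that $\Omega$ is bounded, or that the candidate matches at two times $t_0<t_1$ with $h(t_0)$ bounded. Then $I<\infty$. For $t>0$, both $e^\psi$ and $u(t)$ lie in $H^1(\tilde\pi)$, and*
$$\int\partial_tu\,\varphi\,d\tilde\pi+\tilde\sigma^2\int\nabla u\cdot\nabla\varphi\,d\tilde\pi=R_t(\varphi),\qquad\varphi\in H^1(\tilde\pi).\tag{4}$$

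*Proof.* We first show that $\nabla\psi$ and $\nabla h(t)$ lie in $L^2(\nu)$. This is immediate on bounded $\Omega$.

On $\mathbb R^d$, take compactly supported cutoffs $0\le\chi\uparrow1$ with $|\nabla\chi|\le1$, and put $S=\|\chi\nabla h(t)\|_\nu$. Testing (1) with $\chi^2h^ke^\psi$, for $k=1,2$, gives
$$\int\chi^2h^{k-1}\nabla h\cdot(k\nabla h+h\nabla\psi)\,d\nu\le C(1+S),$$
with $C$ independent of $\chi$.

By matching, $u(t_1)$ is the image of $u(t_0)\in L^2(\tilde\pi)$ under the candidate's semigroup. It therefore lies in $H^1(\tilde\pi)$, so $\nabla h+h\nabla\psi\in L^2(\nu)$ at time $t_1$. At that time the case $k=2$ gives $m(t_1)S^2\le C(1+S)$. Hence $\nabla h(t_1)\in L^2(\nu)$, and then $I<\infty$. At any $t>0$, the case $k=1$ now gives $S^2\le C(1+S)$.

The claimed memberships follow from (3). The left side of (4) equals
$$\int\partial_th\,\varphi\,d\pi+\tilde\sigma^2\int(\nabla h+h\nabla\psi)\cdot\nabla\varphi\,d\pi.$$
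By (1), this is $R_t(\varphi)$ when $\varphi$ has bounded support. Such functions are dense in $H^1(\tilde\pi)$, and both sides are continuous by (3). □

We now represent the residual by a vector. Write $A=A_{\tilde\pi}$ and $L=\tilde\sigma^2A$. For $\omega>0$, set
$$N_\omega(\varphi)^2=\|\nabla\varphi\|_{\tilde\pi}^2+\omega\|\varphi\|_{\tilde\pi}^2,\qquad T=(A+\omega)^{-1/2}.$$
The map $T$ is an isometry from $L^2(\tilde\pi)$ onto $(H^1(\tilde\pi),N_\omega)$. Define $F(z)\in L^2(\tilde\pi)$ by $\int F(z)f\,d\tilde\pi=R_z(Tf)$. Dropping the subscript $\tilde\pi$ from norms, we have
$$\|F(z)\|=\sup_{\varphi\ne0}\frac{|R_z(\varphi)|}{N_\omega(\varphi)}.$$
By Lemma 1 and (3), $F$ is holomorphic and bounded on each half-plane $\operatorname{Re}z>\tau>0$. It is real for real $z$.

Equation (4) says that $(Tu)'+LTu=F$. Duhamel's formula gives
$$Tu(t_j)-e^{-(t_j-t_{j-1})L}\,Tu(t_{j-1})=\int_{t_{j-1}}^{t_j}e^{-(t_j-s)L}F(s)\,ds.\tag{5}$$
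**The left side vanishes when the candidate matches.**

If $\tilde\sigma=\sigma$, we have the two bounds
$$\|F(z)\|\le\sigma^2\|h(z)\|_\infty\sqrt I,\qquad\|F(t)\|\ge\sigma^2m(t)\frac{I}{\sqrt{I+\omega}}.\tag{6}$$
The first follows from (3). For the second, take $\varphi=e^\psi$, so that $R_t(\varphi)=\sigma^2\int h|\nabla\psi|^2d\nu$ and $N_\omega(\varphi)^2=I+\omega$. As $\omega\downarrow0$, the candidate enters both bounds only through the factor $\sqrt I$.

### 4.2. Finitely many time observations

The next lemma turns the vanishing of (5) into a bound on $F$. The error terms $r_j$ are needed only for stability.

**Lemma 3** (Snapshots force zeros). *Let $L\ge0$ be self-adjoint on a separable real Hilbert space $H$. Let $F$ be bounded and holomorphic on $\operatorname{Re}z>\tau$, with values in the complexification of $H$, and real for real $z$. Suppose that $\tau<t_0<\dots<t_n$ and that $r_1,\dots,r_n\in H$ satisfy*
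$$\int_{t_{j-1}}^{t_j}e^{-(t_j-s)L}\big(F(s)-r_j\big)\,ds=0.$$
*Then, for $t>\tau$,*
$$\|F(t)\|\le B(t)\sup_{\operatorname{Re}z>\tau}\|F(z)\|+C\sum_j\|r_j\|,$$
*where $C$ depends only on $\tau,t,t_0,\dots,t_n$.*

*Proof.* By the spectral theorem, we may take $H=L^2(Y)$, with $L$ acting as multiplication by $\lambda(y)\ge0$.

The map $\zeta(z)=(z-t)/(z+t-2\tau)$ sends the half-plane conformally onto the unit disk. It sends $t$ to $0$ and is real and increasing on $(\tau,\infty)$. Expand $F=\sum_kF_k\zeta^k$ with $F_k\in H$. Parseval's identity gives $\sum_k\|F_k\|^2\le\sup\|F\|^2$. Thus, for almost every $y$, the function $f_y(\zeta)=\sum_kF_k(y)\zeta^k$ belongs to the Hardy space $\mathcal H^2$ of the disk, and
$$\int_Y\|f_y\|_{\mathcal H^2}^2\,dy\le\sup\|F\|^2.$$

Let $P_{j,\lambda}$ be the probability measure on $[t_{j-1},t_j]$ with density proportional to $e^{\lambda s}$. Let $P_{j,\infty}$ be the point mass at $t_j$. Our series converge geometrically on $[t_0,t_n]$, so we may integrate the hypothesis term by term:
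$$\int f_y(\zeta(s))\,P_{j,\lambda(y)}(ds)=r_j(y)\qquad\text{for almost every }y.$$

For any $\lambda\in[0,\infty]$, a continuous real function with mean zero under each $P_{j,\lambda}$ has a zero in each interval $(t_{j-1},t_j]$. It therefore has $n$ distinct zeros. In particular, the linear map taking a real polynomial in $\zeta$ of degree less than $n$ to its $n$ means is invertible. This map is continuous in $\lambda\in[0,\infty]$, so its inverse is uniformly bounded. Let $q_y$ be the polynomial with means $r_j(y)$. Then $\|q_y\|_{\mathcal H^2}\le C\sum_j|r_j(y)|$.

The function $f_y-q_y$ has zeros $\zeta(s_j)$ with $s_j\in(t_{j-1},t_j]$. Monotonicity of $\zeta$ gives $\prod_j|\zeta(s_j)|\le B(t)$. Dividing by the Blaschke factors at these zeros preserves the $\mathcal H^2$ norm, and this norm bounds the value at $0$. Therefore
$$|f_y(0)-q_y(0)|\le B(t)\,\|f_y-q_y\|_{\mathcal H^2}.$$
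It follows that $|f_y(0)|\le B(t)\|f_y\|_{\mathcal H^2}+2\|q_y\|_{\mathcal H^2}$. Take $L^2(Y)$ norms and use $f_y(0)=F(t)(y)$. □

*Proof of Theorem 1.* Let $(\Phi,\sigma)$ be admissible and match. By (5), Lemma 3 applies with $r_j=0$. Combining it with (6) and letting $\omega\downarrow0$ gives
$$m(t)\sqrt I\le B(t)M(\tau)\sqrt I.$$
Since $I<\infty$, condition (2) forces $I=0$. As $\Omega$ is connected, $\Phi-\Psi$ is constant. □

Reversibility makes the candidate's spectrum real. The weights $e^{\lambda s}$ are then positive, which is what produces the zeros.

To turn (2) into a count, define the **contrast** of the true process by
$$\kappa(a)=\frac{M(a/2)}{m(a)}\in[1,\infty).$$

**Corollary 1** (Arbitrary times in a window). *Let $0<a<b$. Any $n+1$ distinct times in $[a,b]$ identify $\Psi$ if*
$$n>\sqrt{\frac{b}{2a}}\ \log\kappa(a).$$
*Two times $0<t_0<t_1$ identify $\Psi$ if $t_1-t_0<2t_0/\kappa(t_0)$.*

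*Proof.* Take $\tau=a/2$, $r=2b/a-1$ and $t=\tau(1+\sqrt r)\ge a$. Every factor of $B(t)$ is at most
$$\frac{\sqrt r-1}{\sqrt r+1}\le\min\Big\{e^{-2/\sqrt r},\ \frac{r-1}{4}\Big\}\le\min\Big\{e^{-\sqrt{2a/b}},\ \frac{b-a}{2a}\Big\}.$$
Since $m(t)\ge m(a)$, the first bound gives (2) under the stated condition on $n$. The second gives the two-time claim, with $[a,b]=[t_0,t_1]$. □

By Lemma 1, $\kappa(a)$ has a bound independent of $\rho(0)$. A single count therefore works for every initial law, including point masses.

### 4.3. A dimension-free count

The contrast can be exponentially large, but only its logarithm enters Corollary 1.

**Theorem 2** (Convex domains). *Let $\Omega$ be bounded and convex with diameter $D$. Let $\Psi\in C^2(\overline\Omega)$, and let $\Lambda\ge0$ satisfy*
$$\langle\nabla\Psi(x)-\nabla\Psi(y),x-y\rangle\ge-\Lambda|x-y|\qquad\text{for all }x,y\in\Omega.$$
*For every initial law, any $n+1$ distinct times in $[a,b]\subset(0,\infty)$ identify $\Psi$ if*
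$$n\ge\frac{3}{\sigma^2}\sqrt{\frac{b}{2a}}\ \Big(\frac{D^2}{a}+\Lambda D\Big).$$

*Proof.* Fix $t>0$ and $x,y\in\Omega$. With $D/0=\infty$, put
$$s_0=\min\{t,D/\Lambda\},\qquad v=\frac D{s_0}+\Lambda,\qquad E_t=\frac{D^2}{4\sigma^2t}+\frac{\Lambda D}{\sigma^2}.$$
In either case for $s_0$, we have $v^2s_0/(4\sigma^2)\le E_t$.

Reflected SDEs with Lipschitz coefficients on convex domains have unique strong solutions (Tanaka, 1979). Run the true process $X$ from $x$. Run $Y$ from $y$ with the same noise and the additional drift $v(X-Y)/|X-Y|$ until the two meet, and set $Y=X$ afterwards.

By convexity, reflection cannot increase $|X-Y|$. Before meeting, this distance decreases at rate at least $v-\Lambda=D/s_0$. The processes therefore meet by time $s_0\le t$.

The additional drift shifts the Brownian motion by a process $\xi$ with $\int|\xi|^2ds\le2E_t$. The Girsanov density $Z$ that removes this shift satisfies
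$$\mathbb EZ^2\le e^{2E_t},\qquad \mathbb E[Z\log Z]\le E_t.$$
The point $X_t=Y_t$ has law $p_t(x,\cdot)\pi$ under the original measure and $p_t(y,\cdot)\pi$ under the reweighted one. Conditional Jensen gives
$$\int\frac{p_t(y,\cdot)^2}{p_t(x,\cdot)}\,d\pi\le e^{2E_t},\qquad\int p_t(y,\cdot)\log\frac{p_t(y,\cdot)}{p_t(x,\cdot)}\,d\pi\le E_t.$$

Integrate the first inequality over $x$ and use $\int p_t(x,\cdot)^{-1}\pi(dx)\ge1$. This gives $p_{2t}(y,y)\le e^{2E_t}$. Jensen's inequality, the second inequality and nonnegativity of relative entropy give
$$\log p_{2t}(x,y)\ge\int p_t(y,\cdot)\log p_t(x,\cdot)\,d\pi\ge-E_t.$$
By Lemma 1,
$$\log\kappa(a)\le2E_{a/4}+E_{a/2}=\frac{5D^2}{2\sigma^2a}+\frac{3\Lambda D}{\sigma^2}.$$
Corollary 1 completes the proof. □

One can always take $\Lambda=2\sup|\nabla\Psi|$, which gives the bound in Section 1. For convex $\Psi$ one can take $\Lambda=0$, however steep the potential. For the softplus networks $\sum_kg_k\log(1+e^{w_k\cdot x+b_k})$ fitted by HGJ, one can take $\Lambda=\sum_{g_k<0}|g_k||w_k|$. These conditions concern only the true potential.

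### 4.4. Two time observations

When both the truth and the candidate are nearly mixed at the final time, HGJ (Theorem 5) bound the distance between their drifts. We obtain exact recovery and require no mixing of the candidate.

**Theorem 3** (A late second snapshot). *Let $t_0>0$, or let $t_0=0$ with $\rho(0)/\pi$ bounded. The times $t_0<t_1$ identify $\Psi$ if*
$$\int_{t_0}^{t_1}\frac{\|h(s)-h(t_1)\|_\infty}{t_1-s}\,ds<m(t_1).\tag{7}$$
*For fixed $t_0$, this holds for all sufficiently large $t_1$.*

*Proof.* Let $(\Phi,\sigma)$ be admissible and match. Equation (5) remains valid when $t_0=0$. Indeed, $h(s)$ is then uniformly bounded and tends to $h(0)$ in $L^2(\pi)$, hence also in $L^2(\nu)$.

Put $Q(\lambda)=\int_{t_0}^{t_1}e^{-\lambda(t_1-s)}ds$ and $K(\lambda,s)=e^{-\lambda(t_1-s)}/Q(\lambda)$. As a function of $s$, $K$ is a nondecreasing probability density, so $K(\lambda,s)\le1/(t_1-s)$. Since $Q(L)$ is injective, (5) gives
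$$F(t_1)=\int_{t_0}^{t_1}K(L,s)\big(F(t_1)-F(s)\big)\,ds.$$
By (3), $\|F(t_1)-F(s)\|\le\sigma^2\|h(t_1)-h(s)\|_\infty\sqrt I$. Use the lower bound in (6) and let $\omega\downarrow0$. Then (7) forces $I=0$.

For $t_1\ge2t_0$, split the integral in (7) at $t_1/2$. It is at most
$$\frac2{t_1}\int_{t_0}^\infty\|h(s)-1\|_\infty\,ds+\|h(t_1)-1\|_\infty+\frac{t_1}2\sup_{s\ge t_1/2}\|\partial_sh(s)\|_\infty.$$
By Lemma 1 this tends to $0$, while $m(t_1)\to1$. □

## 5. Inference with less information

We now allow errors in the snapshots and an unknown diffusion constant. Throughout this section $\Omega$ is bounded, and constants depend neither on the candidate nor on $\omega$.

We use the Poincaré inequality $\int|f-\int f\,d\pi|\,d\pi\le C_P\int|\nabla f|\,d\pi$. Together with (3), it shows that every bounded $g$ with $\int g\,d\pi=0$ satisfies
$$\Big|\int g\varphi\,d\pi\Big|\le\|g\|_\infty\min\{C_P\|\nabla\varphi\|,\|\varphi\|\}\le(1+C_P)\|g\|_\infty\frac{N_\omega(\varphi)}{1+\sqrt\omega}.\tag{8}$$

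### 5.1. Inexact marginals

**Theorem 4** (Stability over all potentials). *Assume (2). There are $C,\epsilon_0>0$, depending only on the true process and the times, with the following property. Let $\tilde\rho$ be the marginals on $[t_0,t_n]$ of any candidate $(\Phi,\sigma)$, with any starting law. If*
$$\epsilon:=\max_j\|\rho(t_j)-\tilde\rho(t_j)\|_{W^{1,\infty}}\le\epsilon_0,$$
*then*
$$\|\nabla\Phi-\nabla\Psi\|_\nu+\int\min\{1,|\nabla\Phi-\nabla\Psi|\}\,d\pi\le C\epsilon.$$

*Proof.* Let $g_j=(\rho(t_j)-\tilde\rho(t_j))/\pi$ and $w_j=T(g_je^\psi)$. Then $\int g_j\,d\pi=0$ and $\|g_j\|_{W^{1,\infty}}\le C\epsilon$. By (8) and the spectral theorem,
$$\|w_j\|\le C\epsilon,\qquad\|Aw_j\|\le\|\nabla g_j+g_j\nabla\psi\|_\nu\le C\epsilon(1+\sqrt I).$$

With $\delta_j=t_j-t_{j-1}$, the left side of (5) equals $w_j-e^{-\delta_jL}w_{j-1}$. Lemma 3 therefore applies with
$$r_j=Q_j(L)^{-1}\big(w_j-e^{-\delta_jL}w_{j-1}\big),\qquad Q_j(\lambda)=\int_0^{\delta_j}e^{-\lambda s}\,ds.$$
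Since $1/Q_j(\lambda)\le\lambda+1/\delta_j$, we have $\|r_j\|\le C\epsilon(1+\sqrt I)$. Using (6) and letting $\omega\downarrow0$ gives
$$\sigma^2\big(m(t)-B(t)M(\tau)\big)\sqrt I\le C\epsilon(1+\sqrt I).$$
For small $\epsilon_0$, this yields $\sqrt I\le C\epsilon$.

Finally, the Poincaré inequality gives $\int|e^\psi-1|\,d\pi\le C_P\sqrt I$. Replacing $\nu$ by $\pi$ in the integral of a function bounded by one thus costs at most $C\epsilon$. □

### 5.2. Unknown diffusion constant

At equilibrium, multiplying $\Psi$ and $\sigma^2$ by the same factor leaves every snapshot unchanged (Guan et al., 2026). Nonstationarity is therefore necessary.

**Theorem 5** (Joint identifiability). *Suppose that $\rho(t)$ is not constant in $t>0$, and fix $0<a<b$.*

*(i) For every $\sigma_0>0$ there is $\delta_0>0$ with the following property. If a candidate with $\tilde\sigma\ge\sigma_0$ matches at three times $t_0<t_1<t_2$ in $[a,b]$ with $t_2-t_0\le\delta_0$, then $\tilde\sigma=\sigma$ and $\Phi-\Psi$ is constant. Consequently, any $2\lceil(b-a)/\delta_0\rceil+1$ distinct times in $[a,b]$ suffice.*

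*(ii) Suppose that $t\mapsto\rho(t,x)$ is nonconstant for every $x\in\overline\Omega$. Then there is $n$ such that matching at any $n+1$ distinct times in $[a,b]$ gives the same conclusion for all candidates, with no lower bound on $\tilde\sigma$.*

*Proof.* Take $\tau=a/2$. For a matching candidate, Lemma 3, (3) and (8) give
$$|R_t(\varphi)|\le C\,B(t)\Big(\tilde\sigma^2\sqrt I+\frac{|\gamma|}{1+\sqrt\omega}\Big)N_\omega(\varphi),\qquad t>\tau.\tag{9}$$
Here $C$ is independent of $t$ and of the observation times. By continuity, (9) also holds for $\omega=0$.

*(i)* Put $\delta=t_2-t_0$ and $\alpha=1-\sigma^2/\tilde\sigma^2$. The lower bound on $\tilde\sigma$ bounds $|\alpha|$, and $|\gamma|=\tilde\sigma^2|\alpha|/\sigma^2$.

For $t\in\{t_0,t_2\}$, we have $B(t)\le\delta^2/a^2$ and $m(a)\le h(t)\le M(\tau)$. Set $\vartheta_t=\psi+\alpha\log h(t)$. The measures $e^{\vartheta_t}\pi$ and $\nu$ are comparable, with uniform constants. By (1),
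$$R_t(\varphi)=\tilde\sigma^2\int h\nabla\vartheta_t\cdot\nabla\varphi\,d\pi.$$
Taking $\varphi=e^{\vartheta_t}$ and $\omega=0$ in (9) gives
$$\|\nabla\vartheta_t\|_\nu\le C\delta^2(\sqrt I+|\alpha|).$$

Testing (1) with $he^{\vartheta_t}$ gives $\|\nabla h\|_\nu\le C(1+\|\nabla\vartheta_t\|_\nu)$. Since $\nabla\psi=\nabla\vartheta_t-\alpha\nabla h/h$, it follows that $\sqrt I\le C(\|\nabla\vartheta_t\|_\nu+|\alpha|)$. For small $\delta$, these estimates combine to give
$$\sqrt I\le C|\alpha|,\qquad\|\nabla\vartheta_t\|_\nu\le C\delta^2|\alpha|.$$
It remains to show that $\alpha=0$.

Suppose otherwise, and set
$$\ell=\frac1\delta\log\frac{h(t_2)}{h(t_0)}=\frac{\vartheta_{t_2}-\vartheta_{t_0}}{\alpha\delta},\qquad f=e^{\vartheta_{t_0}}.$$
Then $\|\ell\|_\infty\le C$ and $\|\nabla\ell\|_\nu\le C\delta$. By the Poincaré inequality, $f$ and $\ell f$ lie within $C\delta$ of their means $c_1$ and $c_2$ in $L^1(\pi)$. Also $c_1\ge1/C$. The identity $c_1\ell-c_2=\ell(c_1-f)+(\ell f-c_2)$ then gives
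$$\|\ell-c_3\|_{L^1(\pi)}\le C\delta,\qquad c_3=c_2/c_1.$$

By Taylor's formula, $\ell$ is uniformly within $C\delta$ of $\partial_th(t_0)/h(t_0)$. Hence $\|\partial_th(t_0)-c_3h(t_0)\|_{L^1(\pi)}\le C\delta$. Since $\int\partial_th\,d\pi=0$ and $\int h\,d\pi=1$, we get $|c_3|\le C\delta$, and so
$$\|\partial_th(t_0)\|_{L^1(\pi)}\le C\delta.$$
Nonstationarity and the eigenfunction expansion show that $\partial_th(t)\not\equiv0$ for every $t>0$. The left side therefore has a positive minimum over $t_0\in[a,b]$. This is a contradiction for small $\delta$. The last sentence of (i) follows by the pigeonhole principle.

*(ii)* For fixed $t>\tau$, there is $\theta_t<1$ such that $B(t)\le\theta_t^n$ for every choice of $n+1$ times in $[a,b]$. Put $J=\tilde\sigma^2\sqrt I(1+\sqrt I)$. Taking $\varphi=e^\psi$ and $\omega=I$ in (8) and (9) gives
$$m(t)J\le C\theta_t^n(J+|\gamma|)+C|\gamma|\,\|\partial_th(t)\|_\infty.$$
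Given $\eta>0$, use Lemma 1 to choose $t$ large, and then take $n$ large. This gives $J\le\eta|\gamma|$ for every matching candidate.

For Lipschitz $g$, we have $N_I(ge^\psi)\le C(1+\sqrt I)\|g\|_{W^{1,\infty}}$ and
$$R_s(ge^\psi)=\tilde\sigma^2\int h(s)\nabla\psi\cdot(\nabla g+g\nabla\psi)\,d\nu+\gamma\int g\,\partial_th(s)\,d\nu.$$
Thus (9) yields
$$|\gamma|\,\Big|\int g\,\partial_th(s)\,d\nu\Big|\le C\|g\|_{W^{1,\infty}}\big(J+\theta_s^n|\gamma|\big).\tag{10}$$

By the hypothesis and analyticity, each $x$ has a time $s>\tau$ with $\partial_th(s,x)\ne0$. Compactness gives finitely many times $s_i$ with $\sum_i(\partial_th(s_i))^2>0$ on $\overline\Omega$. Approximating suitable multiples of $\partial_th(s_i)$ uniformly, we find Lipschitz functions $g_i$ with $\sum_ig_i\,\partial_th(s_i)\ge1$. These choices do not depend on $\eta$, $n$ or the candidate.

Summing (10) over $i$ gives
$$|\gamma|\le C\big(\eta+\max_i\theta_{s_i}^n\big)|\gamma|.$$
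For small $\eta$ and large $n$, this forces $\gamma=0$. Then $J=0$, and hence $I=0$. □

## 6. Discussion

In the reflecting model of HGJ, every potential is determined by finitely many snapshots. A number logarithmic in the contrast of the true process suffices, wherever the snapshots fall in the observation window and however large the gradients of the competing potentials.

We do not know whether this number can be replaced by an absolute constant, and we prove no lower bound on it. On $\mathbb R^d$, Assumption 1 excludes quadratic potentials, so our results do not cover the globally Lipschitz drifts on $\mathbb R^d$ considered by Guan et al. (2026). Finally, only the number of observation times is dimension-free. The stability constant, and the number of individuals needed to estimate each snapshot, may grow quickly with dimension.
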